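# The boosting exponent of M-ary trees for Gini, modified Gini and general strongly concave criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the error of an $M$-ary tree on $K$ classes decreases when every impure node has a split with LOM objective at least $\gamma$. Put $\delta=M\gamma/2$, and call $E$ the exponent if about $(1/\kappa)^E$ nodes give error $\kappa$. To every smooth strongly concave splitting criterion $G$ we attach an explicit number $R(G)$. For fixed $K$ and $M\ge3$, the worst-case exponent lies asymptotically between $R(G)\ln(M-1)/\delta^2$ and $R(G)\ln M/\delta^2$ as $\delta\to0$.

For even $K$, $R=K-1$ for Gini entropy and $R=2\ln K$ for Shannon entropy. For modified Gini entropy $R\sim c_C\sqrt K$ with an explicit constant, where the earlier exponent grew like $K^{3/2}$. The least possible $R$ is $(1+o(1))\ln K$, half of Shannon's, and an explicit criterion attains it. For binary Gini trees the exponent is $(8/\pi^2+o(1))K\ln2/\delta^2$, as $\delta\to0$ and $\delta K\to\infty$ with $K$ a power of two.

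## 1. Background

Kearns and Mansour (1999) showed that top-down tree growth is a form of boosting. Choromanska and Langford (2015) carried this view to many classes with the LOM tree. Choromanska, Choromanski and Bojarski (2016) analyzed binary LOM trees through three entropy-based criteria. For $M$-ary trees, Jernite, Choromanska and Sontag (2017) treated Shannon entropy, and Zhang and Zhao (2018) treated Gini and modified Gini entropy.

These results are upper bounds for one criterion at a time. They do not determine the true exponent of a criterion, or which criterion is best. We address both questions. We also strengthen both theorems of Zhang and Zhao for every $\gamma$: the balance condition is removed, a factor of order $M^2$ becomes $\ln M$, and $K^{3/2}$ becomes $\sqrt K$.

Section 2 gives the setting and the earlier bounds. Section 3 states and proves the results, Section 4 evaluates the bounds on an example, and Section 5 concludes.

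## 2. Previous related work

### 2.1 The node objective

A node has a weight $\omega$, the probability of reaching it, and a label distribution $q$. A split from a hypothesis class $\mathcal H$ sends an example to child $j$ with probability $p_j$, or with probability $p_{j|i}$ given class $i$. Empty children are ignored. Child $j$ has label distribution $q+d^j$, where $p_jd^j_i=q_i(p_{j|i}-p_j)$. We call $d^j$ its *displacement*. The objective of Jernite et al. is

$$J=\frac2M\sum_i q_i\sum_j|p_j-p_{j|i}|=\frac2M V,\qquad V=\sum_jp_j\|d^j\|_1 .$$

A split is *weak* if $J\ge\gamma$, that is, if $V\ge\delta$.

Write $\operatorname{err}(q)=1-\max_iq_i$ and $g(q)=1-\|q\|_2^2$. The error of a tree is $\epsilon(T)=\sum_{\text{leaves}}\omega\operatorname{err}(q)$. We have

$$\operatorname{err}(q)\le g(q),\qquad V\le 2g(q). \tag{1}$$

The second inequality holds because a $[0,1]$-valued variable with mean $q_i$ has mean absolute deviation at most $2q_i(1-q_i)$. In particular, a pure node has no weak split. We therefore state the assumption node by node, which is how the earlier proofs use it.

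**Weak Hypothesis Assumption (WHA).** Every impure node of the tree has a weak split in $\mathcal H$.

### 2.2 Entropy-based criteria

A *criterion* is a continuous function $G$ on the simplex that vanishes at the vertices $\mathbf e_i$, is $C^2$ in the interior, and is such that $G-cg$ is concave for some $c>0$. It follows that $G\ge cg$. The standard examples are Gini entropy $g$, and the Shannon and modified Gini entropies

$$G^e(q)=\sum_iq_i\ln\frac1{q_i},\qquad G^m(q)=\sum_i\sqrt{q_i(C-q_i)}-\sqrt{C-1}\quad(C>2).$$

The *gain* of a split is $\Delta_G=G(q)-\sum_jp_jG(q+d^j)$. By Cauchy–Schwarz and concavity,

$$\Delta_g=\sum_jp_j\|d^j\|_2^2\ge V^2/K,\qquad \Delta_G\ge c\,\Delta_g. \tag{2}$$

Trees are grown by splitting the heaviest impure leaf, and $T_N$ is the tree after $N$ splits. A tree is *$G$-guided* if each split gains at least as much as some weak split of the same node. There are two main cases.

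- A *LOM tree* uses weak splits, so it is $G$-guided for every $G$.
- A *greedy tree* maximizes $\Delta_G$ over $\mathcal H$, so it is $G$-guided under the WHA.

The *exponent* of a growing tree is $\inf\{E>0:\epsilon(T_N)=O(N^{-1/E})\}$. Let $E^*(G,M,\delta)$ be its supremum over all distributions, all classes $\mathcal H$ and all $G$-guided trees satisfying the WHA.

**Theorem 1** (Jernite et al., 2017; Zhang and Zhao, 2018). Suppose every split is weak and has all $p_j\ge2\gamma/M$. Put $\Lambda=2\ln2\,(M-1)[M(1-2\gamma)+2\gamma]$. Then $N\ge(1/\kappa)^{E}$ nodes give error at most $\kappa$, where the Shannon, Gini and modified Gini analyses give, respectively,

$$\delta^2E=2\Lambda\ln K,\qquad \Lambda(K-1),\qquad \Lambda\frac{C^3}{(C-2)^2}K\sqrt{KC-1}.$$

Here $\Lambda\ge2\ln M$, and $\Lambda$ has order $M^2$ because $\gamma\le 4/M$. We use Theorem 1 only for comparison.

Several ideas below have earlier sources. The potential method is due to Kearns and Mansour, and its combination with strong concavity to Choromanska and coauthors. Daumé et al. (2017) used additive entropy gains. Mansour and McAllester (1999) weighed a multi-way split by the logarithm of its arity. Ratios of range to strong convexity are familiar from mirror descent. The role of $\ln K$ in the $\ell_1$ variation of martingales on the simplex appears in Neyman (2013). Cosine test functions are classical for exit times, and Larsson and Ruf (2020) study a related continuous exit problem.

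## 3. Theoretical results and proof

For interior $q$ and $\sum_id_i=0$, put $H_q[d]=-d^\top\nabla^2G(q)\,d$. Define

$$\sigma(q)=\min_{\|d\|_1=1}H_q[d],\qquad R(G)=\sup_q\frac{2G(q)}{\sigma(q)}.$$

Since $\sigma\ge2c/K$, the number $R=R(G)$ is finite, and

$$H_q[d]\ge\frac2R\,G(q)\|d\|_1^2. \tag{3}$$

**Theorem 2.** Let $G$ be any criterion.

(a) For all $M\ge2$ and $\delta>0$, we have $E^*\le\frac32R(G)\ln M/\delta^2$.

(b) For fixed $G$ and $M\ge2$,

$$R(G)\ln(M-1)\le\liminf_{\delta\to0}\delta^2E^*\le\limsup_{\delta\to0}\delta^2E^*\le R(G)\ln M .$$

For $M\ge3$, the lower bound holds for greedy trees with deterministic labels and no ties, in whatever order the leaves are split.

We use one lemma for upper bounds and one for lower bounds.

**Lemma 1.** Let $0\le\psi\le B$ vanish at the vertices. Let $E,\mu>0$ and $s=1/(E+1)$. Suppose every split satisfies

(i) $\Delta_\psi\ge\mu B$, and

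(ii) $\sum_j\big(p_j\psi(q+d^j)\big)^{1-s}\le\psi(q)^{1-s}$.

Then the leaves of $T_N$ satisfy $\sum\omega\psi(q)\le B(1+\mu EN)^{-1/E}$. Condition (ii) holds whenever $\Delta_\psi\ge\psi(q)\ln M/E$. In particular, it follows from (i) when $E=\ln M/\mu$.

*Proof.* For a leaf $l$ of $T_t$ put $z_l=\omega_l\psi(q^l)/B$, and let $y_t=\sum_lz_l$. By (ii), $\sum_lz_l^{1-s}\le1$ at all times, so $y_t\le(\max_lz_l)^s$. Hence the heaviest impure leaf has weight at least $y_t^{E+1}$.

By (i), $y_{t+1}\le y_t(1-\mu y_t^E)$. While $y_{t+1}>0$, Bernoulli's inequality gives $y_{t+1}^{-E}\ge y_t^{-E}+\mu E$. Since $y_0\le1$, the bound follows.

Finally, if $\Delta_\psi\ge\psi(q)\ln M/E$, Hölder's inequality bounds the left side of (ii) by $M^s(M^{-1/E}\psi(q))^{1-s}=\psi(q)^{1-s}$. ∎

A *scheme* is a possibly infinite $M$-ary tree with child probabilities $p^v$ and distributions $q^v$ at its nodes. We require that:

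- each $q^v$ is the weighted average of its children's distributions;
- the leaves are exactly the pure nodes;
- a random path reaches a leaf almost surely.

A scheme defines a learning problem. An example is a random path together with independent noise, and its label is the class of its leaf. By bounded martingale convergence, the label distribution at $v$ is $q^v$.

Let $A$ be an antichain of internal nodes with common child probabilities $p$. The hypothesis $h_A$ outputs the child taken at the node of $A$ on the path. If the path misses $A$, it outputs an independent draw from $p$. Write $h_v=h_{\{v\}}$. Using $h_v$ at each $v$ reproduces the scheme.

**Lemma 2.** (a) Strictly below a node of $A$, the hypothesis $h_A$ has gain zero. At any other node $u$ it has child probabilities $p$ and displacements $\sum_{v\in A}P(v\mid u)\,d^{v,j}$. In particular, $h_v$ has gain zero except at $v$ and its ancestors.

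(b) Let $c_0>0$ and $1/b<r<1$. Suppose that for each $t$ there is an antichain $A_t$ whose nodes each have weight at most $b^{-t}$, with $\sum_{A_t}\omega\operatorname{err}(q)\ge c_0r^t$. Then every order of growing the scheme has exponent at least $\ln b/\ln(1/r)-1$.

*Proof.* (a) Strictly below a node of $A$ the hypothesis is constant. Otherwise

$$P(\text{class }i,\ h_A=j\mid u)=\sum_{v\in A}P(v\mid u)p_j(q^v_i+d^{v,j}_i)+p_j\Big(q^u_i-\sum_{v\in A}P(v\mid u)q^v_i\Big),$$

which gives the claim.

(b) At most $N$ nodes of $A_t$ are internal in $T_N$. The others lie at or below leaves, and refining a leaf cannot increase its error. Thus $\epsilon(T_N)\ge c_0r^t-Nb^{-t}$. For $N=\lfloor c_0(rb)^t/2\rfloor$ this is at least $c_0r^t/2$. Let $t\to\infty$. ∎

**Proof of Theorem 2.** For interior $q$ we have $\Delta_G=\sum_jp_jD_q(d^j)$, where

$$D_q(d)=G(q)+\nabla G(q)\cdot d-G(q+d)=\int_0^1(1-t)H_{q+td}[d]\,dt. \tag{4}$$

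The gain inequalities below extend to boundary $q$ by continuity, after mixing the node and its children with a little of the uniform distribution.

*Upper bounds.* Concavity gives $G(q+td)\ge(1-t)G(q)$. By (3) and (4), $D_q(d)\ge\frac2{3R}G(q)\|d\|_1^2$. So every weak split, and hence every chosen split, has $\Delta_G\ge\frac{2\delta^2}{3R}G(q)$. It also has $\Delta_G\ge c\delta^2/K$ by (2). Lemma 1 with $\psi=G$, together with $\operatorname{err}\le G/c$, proves (a).

Now fix $\zeta\in(0,1)$. If $G(q)\le cR/K$, then (2) already gives $\Delta_G\ge\delta^2G(q)/R$. For the remaining $q$, uniform continuity gives one $\rho>0$ such that $G(q')\ge(1-\zeta)G(q)$ whenever $\|q'-q\|_1\le\rho$. Integrating (4) over $t\le\min(1,\rho/\|d\|_1)$ yields

$$D_q(d)\ge\frac{1-\zeta}{R}G(q)F(\|d\|_1),\qquad F(x)=\begin{cases}x^2,&x\le\rho,\\2\rho x-\rho^2,&x>\rho.\end{cases}$$

The function $F$ is convex and increasing. For $\delta\le\rho$, Jensen's inequality therefore gives $\Delta_G\ge(1-\zeta)\delta^2G(q)/R$. Lemma 1 and $\zeta\to0$ give the upper bound in (b).

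*Lower bound.* There is nothing to prove for $M=2$, so let $M\ge3$. Fix $\zeta>0$, an interior point $q^*$, and a vector $d^*$ attaining $\sigma=\sigma(q^*)$. Put $\ell_i=D_{q^*}(\mathbf e_i-q^*)>0$. Since $G$ vanishes at the vertices,

$$\sum_iq_i^*\ell_i=G(q^*).$$

Fix $n$ so large that $n_i=\lfloor nq_i^*\ell_i\rfloor\ge2$ for all $i$. Put $z=(1+\zeta)^3n\sigma\delta^2/2$. The asymptotics below are as $\delta\to0$, uniformly over the nodes.

The scheme starts at $q^*$ and proceeds in rounds. A round removes a fraction $z$ of each class, taking class $i$ in $n_i$ equal instalments. Each instalment is one split. The removed mass forms a pure child, and the rest is shared among $M-1$ identical children. Each round ends at $q^*$ again, and every impure node is within $O(\delta^2)$ of $q^*$.

Let $\mathcal H$ contain all the $h_v$ and one more hypothesis $h_*$. Divide the children into two sides, of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. Using fresh noise, $h_*$ sends class $i$ to the first side with probability $\frac12\big(1+(1+\zeta)\delta d_i^*/q_i^*\big)$. It then picks a uniform child of the chosen side. We compare the gains at an impure node $u$.

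1. The displacements of $h_*$ are $\pm(1+\zeta)\delta d^*+o(\delta)$. So $h_*$ is weak, and the WHA holds. Its gain is $(1+o(1))\,z/((1+\zeta)n)$.

2. If $h_u$ removes class $i$, its pure child has probability $(1+o(1))zq_i^*/n_i$. The other children contribute $O(\delta^4)$ to the gain. So its gain is $(1+o(1))zq_i^*\ell_i/n_i$, and $z/n\le zq_i^*\ell_i/n_i\le\frac32z/n$.

3. Let $v$ be an internal node strictly below $u$ that removes class $i$. Then $P(v\mid u)\le\frac12$. By Lemma 2(a), the small child of $h_v$ has displacement $P(v\mid u)(\mathbf e_i-q^v)$ at $u$. The function $D_{q^*}$ is convex and vanishes at $0$, so $D_{q^*}(t(\mathbf e_i-q^*))\le\ell_i/2$ for $t\le\frac12$. By continuity, the gain of $h_v$ at $u$ is at most $(\frac34+o(1))z/n$.

All other hypotheses have gain zero. So for small $\delta$ the unique greedy choice is $h_u$.

Apply Lemma 2(b) to the impure nodes at the end of round $t$, with $r=1-z$ and $b=(M-1)^{\sum_i n_i}$. Since $\sum_in_i\ge nG(q^*)-K$,

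$$\liminf_{\delta\to0}\delta^2E^*\ge\frac{2\,(G(q^*)-K/n)}{(1+\zeta)^3\sigma}\ln(M-1).$$

Let $n\to\infty$ and $\zeta\to0$, and take the supremum over $q^*$. ∎

We next evaluate $R$ for the standard criteria and give explicit bounds for every $\delta$.

**Theorem 3.** (a) For even $K$, $R(g)=K-1$ and $R(G^e)=2\ln K$. For odd $K$, each lies between $1-K^{-2}$ times this value and this value. For fixed $C$ and $K\to\infty$,

$$R(G^m)=(c_C+o(1))\sqrt K,\qquad c_C=16\max_{0\le a\le1/2}\big(a(1-a/C)\big)^{3/2}\sqrt{1-2a}.$$

(b) Under the WHA, for all $M,K\ge2$, $\delta>0$ and $N\ge0$:

- a Gini-guided tree has $\epsilon(T_N)\le(1+N\ln M)^{-1/E}$ with $E=(K-1)\ln M/\delta^2$;
- a modified-Gini-guided tree has $\epsilon(T_N)\le2(1+N\ln M)^{-1/E}$ with $E=16\sqrt K\ln M/\delta^2$.

**Proof.** (a) Let $G=\sum_if(q_i)+\text{const}$, and put $W(S)=\sum_{i\in S}1/|f''(q_i)|$. The positive and negative parts of a unit vector $d$ each have mass $\frac12$. Applying Cauchy–Schwarz to each part, where equality is attainable, gives

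$$\sigma(q)=\min_{\emptyset\ne S\subsetneq[K]}\frac14\Big(\frac1{W(S)}+\frac1{W(S^c)}\Big)\ge\frac1{W([K])}. \tag{5}$$

For Gini, $W(S)=|S|/2$ and $g\le1-1/K$. For Shannon, $W(S)=\sum_{i\in S}q_i$ and $G^e\le\ln K$. This gives the upper bounds. The uniform distribution with $|S|=\lfloor K/2\rfloor$ gives the lower bounds.

For modified Gini, $1/|f''(x)|=4v(x)/\sqrt C$ with $v(x)=(x(1-x/C))^{3/2}$. Writing $\mathrm{HM}$ for the harmonic mean, (5) becomes

$$\frac{2G^m(q)}{\sigma(q)}=\frac{16\,G^m(q)}{\sqrt C}\max_S\mathrm{HM}\Big(\sum_{S}v(q_i),\sum_{S^c}v(q_i)\Big).$$

For the lower bound, give two classes mass $a$, put them on opposite sides, and spread the remaining mass uniformly.

For the upper bound, call a class large if $q_i>K^{-1/2}$. Let the large classes in $S$ and $S^c$ have masses $a_1$ and $a_2$, and put $a=(a_1+a_2)/2$. There are at most $\sqrt K$ large classes, so

$$G^m(q)/\sqrt C\le\sqrt{K(1-2a)}+K^{1/4}.$$

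The other classes contribute at most $K^{-1/4}$ to $\sum_iv(q_i)$.

The ratio $v(x)/x$ increases up to $x=C/4$ and then decreases. Let $\bar v=v$ on $[0,C/4]$, and continue $\bar v$ along the tangent at $C/4$, which passes through the origin. The large classes on the two sides contribute at most $\bar v(a_1)$ and $\bar v(a_2)$. The function $1/\bar v$ is $C^1$ and convex on both pieces, so it is convex. Since $a\le\frac12\le C/4$,

$$\mathrm{HM}(\bar v(a_1),\bar v(a_2))\le\bar v(a)=v(a).$$

As $\mathrm{HM}$ is increasing and Lipschitz, $R(G^m)\le c_C\sqrt K+O(K^{1/4})$.

(b) For Gini, use (2) and Lemma 1 with $\psi=g$, $B=1-1/K$ and $\mu=\delta^2/(K-1)$.

For modified Gini, $|f''(x)|\ge\sqrt C/(4x^{3/2})$, so $f(x)-\sqrt{Cx}$ is concave. For a weak split put $t_i=\frac12\sum_j|p_{j|i}-p_j|$, so that $\sum_iq_it_i\ge\delta/2$. The standard inequality $\sum_j\sqrt{p_jp_{j|i}}\le\sqrt{1-t_i^2}$ gives

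$$\Delta_{G^m}\ge\sqrt C\sum_i\sqrt{q_i}\Big(1-\sum_j\sqrt{p_jp_{j|i}}\Big)\ge\frac{\sqrt C}2\sum_iq_it_i^2\ge\frac{\sqrt C\,\delta^2}8 .$$

Take $\psi=\operatorname{err}+G^m/\sqrt{CK}\le2$. Since $\operatorname{err}$ is concave, every chosen split has $\Delta_\psi\ge\delta^2/(8\sqrt K)$. Apply Lemma 1 with $B=2$. ∎

Giving the second term of $\psi$ weight $1/K$ yields prefactor $1$ and $E=8K^{3/2}\ln M/\delta^2$. This exponent and our Gini exponent are at most half of those in Theorem 1. Since $1+N\ln M>\sqrt N$, both theorems of Zhang and Zhao follow for every $\kappa\in(0,1]$.

Among the three standard criteria, Shannon entropy has the smallest $R$ for large $K$. It is nevertheless a factor of two from optimal.

**Theorem 4.** As $K\to\infty$, $\inf_GR(G)=(1+o(1))\ln K$. With $\varphi(x)=\sqrt{2\ln(1+Kx)}$, the criterion

$$G^*(q)=\int_0^1\varphi-\sum_i\int_0^{q_i}\varphi\qquad\text{satisfies}\qquad R(G^*)\le\big(\sqrt{\ln(K+1)}+1.6\big)^2 .$$

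LOM trees are $G^*$-guided. So under the WHA their exponent is at most $\frac32R(G^*)\ln M/\delta^2$ for every $\delta$, and the factor $\frac32$ can be replaced by $1+o(1)$ as $\delta\to0$. For large $K$ this improves the Shannon bound of Theorem 1 as well.

**Proof.** *The criterion $G^*$.* The function $\varphi$ is increasing and concave, with $1/\varphi'(x)=(x+1/K)\varphi(x)$. Hence $G^*$ is a criterion. From $\ln(1+y)\ge y/(1+y)$ we get $x\varphi'(x)\le1$. Integration by parts then gives $\int_0^x\varphi\ge x\varphi(x)-x$.

Put $Y=\sum_iq_i\varphi(q_i)$. Then $G^*(q)\le\varphi(1)+1-Y$. By (5) and Jensen's inequality, $1/\sigma(q)\le Y+\varphi(1/K)$. Therefore

$$R(G^*)\le\tfrac12\big(\varphi(1)+1+\varphi(1/K)\big)^2,$$

which implies the stated bound.

*No criterion does better.* Averaging $G$ over permutations of the classes preserves (3), so we may assume that $G$ is symmetric. Let $y(t)=\frac12(G(q+td)+G(q-td))$. Then $y'(0)=0$, and (3) gives $(\ln y)''\le y''/y\le-2\|d\|_1^2/R$. Hence

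$$\tfrac12\big(G(q+d)+G(q-d)\big)\le G(q)\exp(-\|d\|_1^2/R). \tag{6}$$

By continuity this holds whenever $q\pm d$ lie in the simplex.

An *$\eta$-spreading* of a vector pairs up equal coordinates as far as possible. In each pair it multiplies one coordinate by $1+\eta$ and the other by $1-\eta$. Fix $\theta>0$. For all sufficiently small $\eta$, a spreading multiplies $\sum_i\nu_i^{1+\theta}$ by at most

$$\tfrac12\big((1+\eta)^{1+\theta}+(1-\eta)^{1+\theta}\big)\le\exp\big(\theta(1+2\theta)\eta^2/2\big).$$

Fix such an $\eta$, a number $r\in(0,1)$ and an integer $n\ge1$. Put

$$\Sigma=\sum_{k<n}r^{2k},\qquad K'=\lfloor K/n\rfloor,\qquad m=\Big\lfloor\frac{2\ln K'}{(1+3\theta)\eta^2\Sigma}\Big\rfloor .$$

For $k\ge n-1$, let $\nu^k$ be uniform on $K'$ points. For $k=n-1,\dots,0$, obtain $\nu^{k-1}$ from $\nu^k$ by $m$ successive $\eta r^k$-spreadings.

Every vector met in this process has $\sum_i\nu_i^{1+\theta}\le K'^{-\theta^2/(1+3\theta)}$. It also has at most $(m+1)^{2n}$ distinct values, and so at most that many unpaired coordinates. Since $m=O(\ln K)$, the unpaired mass is $o(1)$ as $K\to\infty$. Thus each $\eta r^k$-spreading has $\ell_1$ length $(1-o(1))\eta r^k$.

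Take $n$ disjoint groups of $K'$ classes, place $\nu^k$ on group $k\bmod n$, and set

$$Q=\sum_{k\ge0}(1-r)r^k\nu^k .$$

Spread the first $n$ terms simultaneously, $m$ times. These terms have disjoint supports, so each step $d$ has $\|d\|_1=(1-o(1))(1-r)\eta\Sigma$. The later terms are uniform on their groups, so $q+d$ and $q-d$ differ only by swaps within pairs. The left side of (6) therefore equals $G(q+d)$.

The final vector is $Q'=(1-r)\nu^{-1}+r\tilde Q$, where $\tilde Q$ is $Q$ with its groups rotated. By concavity, symmetry and (6),

$$rG(Q)\le G(Q')\le G(Q)\exp\big(-(1-o(1))\,m(1-r)^2\eta^2\Sigma^2/R\big).$$

Since $G(Q)>0$, it follows uniformly in $G$ that

$$R\ge(1-o(1))\frac{2(1-r)^2\Sigma}{(1+3\theta)\ln(1/r)}\ln K .$$

Letting $n\to\infty$, then $r\to1$ and $\theta\to0$, sends the coefficient to $1$. ∎

The lower bound of Theorem 2 is empty for $M=2$, and its greedy splits are unbalanced. For Gini entropy we can also treat binary and balanced trees, and a different constant appears.

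**Theorem 5.** (a) Let $K\beta\ge16$. Suppose either that all child probabilities are at least $\beta$, or that $M=2$ and $\beta=\delta/3000$. Under the WHA, a Gini-guided tree has exponent at most

$$\frac8{\pi^2}\,\frac{K\ln M}{\delta^2}\Big(1-\frac4{3\sqrt{K\beta}}\Big)^{-1}.$$

(b) Let $M$ be even, let $K\ge16$ be a power of two, and let $\delta\le1/10$. There is a greedy Gini tree that satisfies the WHA, has all child probabilities equal to $1/M$, and has exponent at least

$$\frac8{\pi^2}\big(\sqrt K-2\big)^2\Big(\frac1\delta-3\Big)^2\ln M .$$

In particular, $E^*(g,2,\delta)=(8/\pi^2+o(1))K\ln2/\delta^2$ as $\delta\to0$ and $\delta K\to\infty$, with $K$ a power of two.

**Proof.** (a) Let $\psi(q)=\cos x$, where $x=\frac\pi2\|q\|_2$. Its Hessian has radial eigenvalue $-\frac{\pi^2}4\cos x$ and tangential eigenvalue $-\frac{\pi^2}4\frac{\sin x}x$. So $-\nabla^2\psi\succeq\frac{\pi^2}4\psi I$.

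From $\sin y\ge y-y^3/6$ with $y=\frac\pi2-x$ we get $\psi\ge\frac\pi4g$. By (1), $\operatorname{err}\le\frac4\pi\psi$, and $\psi\ge\pi\delta/8$ at impure nodes. Put

$$\lambda=\frac{\pi^2\delta^2}{8K},\qquad \xi=\frac4{3\sqrt{K\beta}},\qquad E=\frac{\ln M}{(1-\xi)\lambda}.$$

By (2), every chosen split has $\sum_jp_j\|d^j\|_2^2\ge\delta^2/K$. As in Theorem 2(a), this gives

$$\Delta_\psi\ge\tfrac23\lambda\psi(q). \tag{7}$$

So condition (i) of Lemma 1 holds with some $\mu>0$. It remains to check (ii).

Suppose first that all $p_j\ge\beta$. Shrink the displacements by a common factor until $\sum_jp_j\|d^j\|_2^2=\delta^2/K$. By concavity this does not increase $\Delta_\psi$, and now $\|d^j\|_2\le\delta/\sqrt{K\beta}$. Since $\psi$ is $\frac\pi2$-Lipschitz, (4) gives

$$\Delta_\psi\ge\frac{\pi^2}8\sum_jp_j\|d^j\|_2^2\Big(\psi(q)-\frac\pi6\|d^j\|_2\Big)\ge(1-\xi)\lambda\psi(q).$$

This implies (ii).

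Suppose instead that $M=2$ and $p_1<\beta=\delta/3000$. Then $\lambda<10^{-3}$ and $s\le\lambda/\ln2$. Put $z_j=p_j\psi(q+d^j)/\psi(q)$, so that $z_1<10^{-3}$. By (7), $z_2\le z:=1-\frac23\lambda-z_1$, and $z>0.99$. For $y\in[0,1]$ and $s\le\frac12$, the mean value theorem gives $y^{1-s}\le y+s\sqrt y\ln(1/y)$. Hence

$$z_1^{1-s}+z^{1-s}\le1-\tfrac23\lambda+0.24\,s<1,$$

which is (ii).

(b) Let $\tau=1/\lfloor1/\delta\rfloor\ge\delta$, and let $L$ be the largest integer with $L^2<K-1$. Write $U_S$ for the uniform distribution on $S$, and $U=U_{[K]}$. A *$d$-move* has $M$ equally likely children, half at $q+d$ and half at $q-d$.

*Drawing with mass $\alpha$* starts from a vector $\bar q+\alpha U$ with $\bar q\ge0$. At $\bar q+\alpha U_S$ it makes the move $d=\alpha(U_{S'}-U_S)$, where $S'$ is the first half of $S$. It stops when $S$ is a single class. Each of these moves has $V=\alpha$ and Gini gain $\alpha^2/|S|$.

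Let $q(i,x)=x\mathbf e_i+(1-x)U$. The scheme starts at $q(1,\tau)$ and follows three rules.

1. If $0<x<1-\tau$, make the *slow* move $d=\frac\tau L(\mathbf e_i-U)$.
2. If $x=0$, draw with mass $2\tau$, arriving at some $q(k,2\tau)$.
3. If $x=1-\tau$, draw with mass $\tau$, arriving at $(1-\tau)\mathbf e_i+\tau\mathbf e_k$. Then repeat the move $d=\frac\tau2(\mathbf e_i-\mathbf e_k)$ until the node is pure.

Let $A$ be the set of nodes where rule 3 begins. Almost surely the path reaches $A$ and then a leaf. Let $\mathcal H$ consist of $h_A$ and all the $h_v$, and put $a=\tau^2/K$. By Lemma 2(a), at every node above $A$ the hypothesis $h_A$ has $V=\tau$ and gain $a$. All moves of rule 3 have $V=\tau$. So the WHA holds.

A slow move has gain $a(K-1)/L^2\in(a,4a)$. Rule 2 has gains $4a,8a,\dots$. Rule 3 has gains $a,2a,\dots,\tau^2/2$, and then stays at $\tau^2/2$. Thus the gain of a child's move is always less than four times that of its parent's move.

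By Lemma 2(a), the gain of $h_v$ at an ancestor $k$ levels up is at most $4^{-k}$ times its gain at $v$. It is therefore smaller than the gain of that ancestor's own move. Above $A$, the prescribed move also beats $h_A$, and on $A$ the two coincide. So the greedy tree follows the scheme.

Let $A_t$ consist of the nodes reached just after the $t$-th slow move. Each has weight at most $M^{-t}$. Put

$$\theta=\frac{\pi}{2(1-2\tau)},\qquad \chi(x)=\cos\big(\theta(x-\tau)\big),\qquad r=\cos\frac{\theta\tau}L .$$

A slow move multiplies the mean of $\chi$ by $r$. Also $\chi(\tau)=1$, $\chi(0)=\chi(2\tau)$ and $\chi(1-\tau)=0$. Hence $\sum_{A_t}\omega\chi=r^t$. Moreover $\chi(x)\le\theta(1-x)\le3\operatorname{err}(q(i,x))$, so Lemma 2(b) applies with $b=M$. Finally,

$$\frac1{\ln(1/r)}\ge\frac1{1-r}-1\ge\frac8{\pi^2}L^2\Big(\frac1\tau-2\Big)^2-1 .$$

We have $1/\tau-2\ge1/\delta-3\ge7$ and $L\ge\sqrt K-1.2$. Replacing $1.2$ by $2$ absorbs the two subtracted ones. ∎

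## 4. Numerical comparison

The table evaluates the exponents for $K=26$, the number of classes in the Isolet data used by Zhang and Zhao, with $\delta=0.2$ and $C=4$. The entries are rounded values of the formulas, and no trees were trained.

| Criterion | $M$ | Theorem 1 | Theorem 3(b) |
|---|---|---|---|
| Gini | 2 | 1,386 | 433 |
| Gini | 8 | 44,275 | 1,300 |
| Modified Gini | 2 | $2.3\times10^5$ | 1,414 |
| Modified Gini | 8 | $7.5\times10^6$ | 4,241 |

## 5. Conclusion

For $M\ge3$ and $\delta\to0$, the number $R(G)$ determines the worst-case exponent of a criterion up to the factor $\ln M/\ln(M-1)$. For many classes, $R$ grows like $K$ for Gini, $c_C\sqrt K$ for modified Gini, $2\ln K$ for Shannon, and $\ln K$ for the asymptotically best criterion $G^*$.

The upper bounds cover both LOM trees and greedy trees. The lower bounds concern greedy trees, with the weak hypothesis assumed at the nodes of the tree, and we do not claim them for LOM trees. Closing the gap between $\ln(M-1)$ and $\ln M$ for a general criterion remains open.
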